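# ESTIMATION OF ENTROPY BY THE KERNEL METHOD WHEN THE DENSITY CAN VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat I=-n^{-1}\sum_i\log\hat f(X_i)$, where $\hat f$ is a kernel estimate of a $p$-variate density $f$, with a nonnegative kernel and a nonrandom bandwidth $h$. The best order of the maximum root mean squared error of $\hat I$ is determined over sufficiently large balls of densities with smoothness $s$ in $L_1$ and tail probabilities $P(|X|>u)\le u^{-b}$. No lower bound is imposed on $f$. The order is $n^{-\tau}+n^{-1/2}$, where $1/\tau=1+p/b+p/\min(s,3)$. The normal kernel attains it, and no nonnegative kernel improves on it, even if its shape changes with $n$. For $s\le3$, no estimator of any kind improves on it by more than a logarithmic factor. The number 3 comes from the zeros of $f$. For standard symmetric kernels with identity covariance, and densities with three continuous integrable derivatives, the smoothing bias is $(\pi/3)h^3$ times the surface integral of $\operatorname{tr}f''$ over $\{f=0\}$, plus $o(h^3)$.

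*Key words and phrases:* Entropy, kernel density estimation, Hellinger distance, lower bound, saturation.

## 1. Introduction

The subject of this paper is the accuracy with which the entropy $I(f)=-\int f\log f\,d\mu$ of a $p$-variate density can be estimated by averaging $-\log\hat f$ over the sample, where $\hat f$ is a kernel estimate. Joe (1989) studied this estimator on a bounded set where $f$ is bounded away from zero. He argued that its smoothing bias can be taken to be $O(h^4)$, because $\operatorname{tr}f''$ integrates to zero, and he found non-unimodal kernels that remove the bias term of order $(nh^p)^{-1}$. This led to a mean squared error of order $n^{-1}$ for $p\le4$. We ask how far these gains extend when the whole entropy is estimated and $f$ is allowed to vanish.

For densities bounded below on their support, root-$n$ estimators exist in every dimension given enough smoothness (Laurent (1996), Moon et al. (2018)). Hall and Morton (1993) showed that, for unbounded supports, the behaviour of Joe's estimator depends jointly on tails, smoothness and dimension. Hall (1987) studied the closely related Kullback–Leibler loss for univariate densities, and found that power-law decay at an endpoint can make the smoothing bias larger than $h^4$. The efficiency theorem of Berrett et al. (2019) allows unbounded support, but it controls derivatives relative to $f$ and so excludes quadratic zeros.

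The closest results for general smooth densities are those of Han et al. (2020). For bounded support and smoothness $s\le2$ in $L_q$, $2\le q<\infty$, they found the minimax root mean squared error $(n\log n)^{-s/(s+p)}+n^{-1/2}$. Jiao et al. (2018) showed that a nearest neighbour estimator nearly attains this rate on Hölder classes with $s\le2$. Both upper bounds stop at $s=2$, which is also the usual limit for nonnegative kernels.

We show that for Joe's estimator the limit is exactly 3. For $s\le3$, every tail exponent $b$ and every $p$, the uncorrected estimator is minimax to within a logarithmic factor. Beyond $s=3$, more smoothness does not help, whatever nonnegative kernel and nonrandom bandwidth are used. Uniform root-$n$ accuracy is attainable in this way if and only if
$$\frac pb+\frac p{\min(s,3)}\le1 .$$
For example, with bounded support ($b=\infty$) and $s\ge3$, the best error is of order $n^{-1/2}$ for $p=3$ and $n^{-3/7}$ for $p=4$. The powers obtained from smoothness 2 are $n^{-2/5}$ and $n^{-1/3}$.

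Section 2 contains the assumptions and two lemmas. The smoothing bias is studied in Section 3, and the bias and variance of $\hat I$ in Section 4. The lower bounds are in Section 5.

## 2. Kernel estimation without a lower bound on the density

Let $X_1,\ldots,X_n$, $n\ge2$, be independent with distribution $F$ and density $f$ with respect to Lebesgue measure $\mu$ on $\mathbb R^p$. A *kernel* is a probability density $k$. Put $k_h(u)=h^{-p}k(u/h)$, $f_h=k_h*f$, and
$$\hat f(x)=n^{-1}\sum_{j=1}^nk_h(x-X_j),\qquad \hat I=-n^{-1}\sum_{i=1}^n\log\hat f(X_i).\tag{2.1}$$
For $s>0$, $m=\lceil s\rceil-1$ and $q\in\{1,\infty\}$, define, with weak derivatives,
$$\|f\|_{s,q}=\sum_{|\nu|\le m}\|\partial^\nu f\|_q+\sum_{|\nu|=m}\sup_{y\ne0}\frac{\|\partial^\nu f(\cdot+y)-\partial^\nu f\|_q}{|y|^{s-m}} .$$
Each result states which of the following assumptions it needs.

**A.** $k(u)=k(-u)$, the covariance matrix of $k$ is the identity, $k(u)\ge c_0>0$ for $|u|\le\rho$ with some $0<\rho\le1$, and $(1+|u|)^{p+4}k(u)$ is bounded.

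**B.** $f$ has continuous and integrable partial derivatives of orders at most 3. The sum of the $L_1$ norms of those of order 3 is written $\|f'''\|_1$.

**C.** $\|f\|_{s,1}\le L$, and $P(|X_1|>u)\le u^{-b}$ for all $u>1$. Here $0<b\le\infty$, and $b=\infty$ means that $f$ is supported in the unit ball.

Assumption A holds for the standard normal density $\phi$, for the uniform density $k^\circ$ on the ball of radius $\sqrt{p+2}$, and for the product kernels in Table 1 of Joe (1989).

Let $\mathcal F$ be the class of densities satisfying C. Let $\mathcal F_0$ consist of those members that are infinitely differentiable, have bounded support and also satisfy the Hölder condition $\|f\|_{s,\infty}\le L$. With $1/\infty=0$, put
$$r=\min(s,3),\qquad \gamma=\frac1{1+p/b},\qquad \tau=\frac1{1+p/b+p/r}.\tag{2.2}$$
Positive constants $c,C$ may change from line to line and may depend on $p,s,b,L$. They may depend on $k$ except in Section 5.

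Write $\alpha=k(0)/(nh^p)$ and $W(x)=n^{-1}\sum_{j\ge2}k_h(x-X_j)$, so that $\hat f(X_1)=\alpha+W(X_1)$. Then
$$E\hat I-I(f)=E\int f\log\frac f{\alpha+W}\,d\mu=D(h)+\int\{\log f_h-E\log(\alpha+W)\}\,dF,\tag{2.3}$$
where $D(h)=\int f\log(f/f_h)\,d\mu$ is the smoothing bias. The function $\ell(y,z)=y\log(y/z)-y+z$ satisfies
$$(\sqrt y-\sqrt z)^2\le\ell(y,z)\le(y-z)^2/z,\tag{2.4}$$
and $D(h)=\int\ell(f,f_h)\,d\mu$. Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Let $\kappa(y,z)=\min(|z|,z^2/y)$, with $\kappa(0,z)=|z|$. This function is 2-Lipschitz in $z$, and $(\sqrt y-\sqrt{y+z})^2\le\kappa(y,z)$.

The first lemma is the source of the exponent 3. The use of nonnegativity to control derivatives goes back to Glaeser (1963); see Ghisi and Gobbino (2013) for related weak-type estimates.

**LEMMA 2.1.** *Let $g\ge0$ have three continuous derivatives on $\mathbb R$, with $g''$ and $g'''$ integrable.*

(i) *For all $h>0$, $\int\kappa(g,h^2g'')\,dx\le24h^3\int|g'''|\,dx$.*

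(ii) *Let $K$ be a finite union of compact intervals lying in distinct components of $\{g''\ne0\}$, and let $O=\{g''\neq0\}\setminus K$. Then*
$$\limsup_{h\to0}h^{-3}\int_O\kappa(g,h^2g'')\,dx\le24\int_O|g'''|\,dx .$$

**PROOF.** We allow $K$ to be empty. For $t>0$, let $E_t=\{x\in O:g(x)\le t^2|g''(x)|\}$, and let $a_t(x)$ be the average of $|g'''|$ over $[x-2t,x+2t]$. We claim that
$$\int_{E_t}|g''|\,dx\le t\int_O(8a_t+4|g'''|)\,dx.\tag{2.5}$$
The points with $|g''|\le8ta_t$ are covered by the first term on the right. Let $E_t'$ be the rest of $E_t$, and take $x\in E_t'$. On $[x-2t,x+2t]$, $g''$ differs from $g''(x)$ by less than $|g''(x)|/2$. If $g''(x)<0$, then
$$g(x+2t)+g(x-2t)<2g(x)+2t^2g''(x)\le0,$$
which is impossible. Hence $g''(x)>0$. Nonnegativity at $x\pm t$ now gives $0\le g(x)-t|g'(x)|+\frac34t^2g''(x)$, so that $|g'(x)|\le2tg''(x)$.

Let $J$ be a component of $O$ that meets $E_t'$, and put $V_J=\int_J|g'''|\,dx$. At one end of $J$, possibly infinite, $g''$ tends to zero. Therefore $0<g''\le V_J$ on $J$. The increasing function $g'$ maps $E_t'\cap J$ into $[-2tV_J,2tV_J]$, and so $\int_{E_t'\cap J}g''\,dx\le4tV_J$. Summing over $J$ proves (2.5).

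By Fubini's theorem and (2.5),
$$\int_O\kappa(g,h^2g'')\,dx=2h^4\int_h^\infty t^{-3}\int_{E_t}|g''|\,dx\,dt\le2h^3\int_1^\infty v^{-2}\int_O(8a_{hv}+4|g'''|)\,dx\,dv .$$
Part (i) follows because $\|a_t\|_1=\|g'''\|_1$. Part (ii) follows by dominated convergence, because $a_t\to|g'''|$ in $L_1$ as $t\to0$. ∎

The second lemma handles the points where $f_h$ is much smaller than $f$.

**LEMMA 2.2.** *Under Assumption A, for every density $f$ and every $h>0$,*
$$\int_{f>2f_h}\log\frac f{f_h}\,dF\le CF\{f>2f_h\}+p\int_0^hF\{f>2k^\circ_\delta*f\}\frac{d\delta}\delta,\tag{2.6}$$
$$D(h)\le CH^2(f,f_h)+C\int_0^hH^2(f,k^\circ_\delta*f)\frac{d\delta}\delta.\tag{2.7}$$

**PROOF.** For $\delta\le\rho h/\sqrt{p+2}$ we have $k_h\ge c_1(\delta/h)^pk^\circ_\delta$, where $c_1=c_0/k^\circ(0)$. Thus $\{f>uf_h\}\subset\{f>2k^\circ_\delta*f\}$ when $u=2c_1^{-1}(h/\delta)^p$. This covers all $u\ge u_0$, for a constant $u_0\ge2$. The left side of (2.6) is at most
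$$F\{f>2f_h\}\log u_0+\int_{u_0}^\infty F\{f>uf_h\}\,du/u,$$
and changing variables gives (2.6).

For (2.7), note that $F\{f>2g\}\le12H^2(f,g)$ for any $g\ge0$. Also $\ell(y,z)\le y\log(y/z)$ if $y>2z$, while (2.4) gives $\ell(y,z)\le6(\sqrt y-\sqrt z)^2$ if $y\le2z$. ∎

## 3. The smoothing bias

Assumption A holds throughout this section.

**THEOREM 3.1.** (i) *Under Assumption B, $D(h)\le Ch^3\|f'''\|_1$ for all $h>0$.*

(ii) *Under Assumption C, $D(h)\le Ch^r$ for $0<h\le1$.*

**PROOF.** (i) Put $Q=\frac12\operatorname{tr}f''$. Taylor's formula gives $f_h=f+h^2Q+e_h$, where
$$e_h(x)=-\frac{h^3}2\int\!\!\int_0^1(1-v)^2\,\partial_u^3f(x-vhu)\,dv\,k(u)\,du\tag{3.1}$$
and $\partial_u=u\cdot\nabla$. Hence $\|e_h\|_1\le Ch^3\|f'''\|_1$.

Let $\chi_j=(\partial_j^2f)^2/\sum_i(\partial_i^2f)^2$, with $0/0=0$. These functions sum to 1 wherever $Q\ne0$. The Cauchy–Schwarz inequality gives $\chi_jQ^2\le\frac p4(\partial_j^2f)^2$, and therefore
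$$\chi_j\,\kappa(f,h^2Q)\le p\,\kappa(f,h^2\partial_j^2f).\tag{3.2}$$
Lemma 2.1(i) applies on almost every line parallel to the $j$-th axis. Integrating over these lines and summing over $j$,
$$H^2(f,f_h)\le2\|e_h\|_1+\int\kappa(f,h^2Q)\,d\mu\le Ch^3\|f'''\|_1.\tag{3.3}$$
The same holds for $k^\circ$, so (2.7) proves (i).

(ii) Put $s'=\min(s,1)$ and $g=\phi_\delta*f$, $0<\delta\le1$. Then $g$ satisfies B, and
$$\|f-g\|_1\le C\delta^{s'},\qquad\|g'''\|_1\le C\delta^{r-3}.\tag{3.4}$$
The first bound follows from $\|f(\cdot+y)-f\|_1\le L|y|^{s'}$. The second is immediate for $s>3$. For $s\le3$, place $m$ derivatives on $f$ and the other $3-m\ge1$ on $\phi_\delta$. The differentiated kernel has integral zero, so the convolution involves only increments of the $m$-th derivatives of $f$, which gives $C\delta^{s-3}$.

Convolution with a density does not increase $H$. The triangle inequality, with (3.3) applied to $g$, therefore gives
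$$H(f,k_h*f)\le2H(f,\phi_\delta*f)+C(h^3\delta^{r-3})^{1/2}.\tag{3.5}$$
Let $a(h)=H(f,\phi_h*f)$ and define $M$ by $M^{s'/2}=4$. Taking $k=\phi$ and $\delta=h/M$ in (3.5) yields $a(h)\le2a(h/M)+Ch^{r/2}$. By (3.4), $2^ja(hM^{-j})\le C2^{-j}\to0$. Iteration gives
$$a(h)\le Ch^{r/2}\sum_{j\ge0}2^jM^{-jr/2}\le Ch^{r/2}.$$
Now (3.5) with $\delta=h$ gives $H^2(f,k_h*f)\le Ch^r$ for each kernel satisfying A, including $k^\circ$. Apply (2.7). ∎

The coefficient of $h^3$ can be found without any assumption on the shape of the zero set. Let $\sigma$ be $(p-1)$-dimensional Hausdorff measure, which is counting measure when $p=1$.

**THEOREM 3.2.** *Under Assumption B,*
$$\lim_{h\to0}h^{-3}D(h)=\Gamma(f):=\frac\pi3\int_{\{f=0\}}\operatorname{tr}f''\,d\sigma<\infty .$$

**PROOF.** By symmetry of $k$, we may subtract $\partial_u^3f(x)$ from $\partial_u^3f(x-vhu)$ in (3.1). Continuity of translation in $L_1$ then gives $\|e_h\|_1=o(h^3)$. Since $f_{2h}\ge0$, we have $f_h\ge\frac34f+e_h-\frac14e_{2h}$. Thus $f\le4|e_h|+|e_{2h}|$ on $\{f>2f_h\}$, and this set has probability $o(h^3)$. The same is true for $k^\circ$, so (2.6) gives
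$$\int_{f>2f_h}\log(f/f_h)\,dF=o(h^3).\tag{3.6}$$

Define $\ell^*(y,z)=\ell(y,\max(y+z,y/2))$. This function is homogeneous of degree one, 1-Lipschitz in $z$, and at most $2\kappa(y,z)$. Moreover $0\le\ell^*(f,f_h-f)\le\ell(f,f_h)$, with equality on the right unless $f>2f_h$. Hence
$$D(h)=\sum_{j=1}^p\int\chi_j\,\ell^*(f,h^2Q)\,d\mu+o(h^3).\tag{3.7}$$

Fix $j$, and a line parallel to the $j$-th axis on which the restriction $g$ of $f$ satisfies the conditions of Lemma 2.1. Each component of $\{g''\ne0\}$ contains at most one zero of $g$, since $g$ is strictly convex on any component containing a zero. Choose $K$ as in Lemma 2.1(ii), with no zero of $g$ at an endpoint. On $K$, outside fixed neighbourhoods of the zeros, the integrand in (3.7) is $O(h^4)$.

At a zero $z\in K$, put $\lambda=g''(z)/2>0$. The Hessian is nonnegative definite there, so $Q(z)\ge\lambda$. Substitute $x=z+hu$ in the integral over a small neighbourhood of $z$, and divide by $h^3$. The new integrand is bounded by a multiple of $\min(1,u^{-2})$. The integral therefore tends to
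$$\chi_j\int\ell(\lambda u^2,\lambda u^2+Q)\,du=\chi_j\frac{Q^{3/2}}{\lambda^{1/2}}\int\{1-v^2\log(1+v^{-2})\}\,dv=\frac{2\pi}3\chi_j\frac{Q^{3/2}}{\lambda^{1/2}},$$
with $\chi_j$ and $Q$ evaluated at $z$. The last step uses the primitive $\frac13\{v-v^3\log(1+v^{-2})+2\arctan v\}$.

By (3.2) and Lemma 2.1(ii), the normalized contribution from outside $K$ has limit superior at most $48p\int_O|g'''|\,dx$. This tends to zero as $K$ increases to $\{g''\neq0\}$. So $h^{-3}$ times the integral along the whole line tends to
$$\frac\pi3\sum_z\chi_j\operatorname{tr}f''\left(\frac{\operatorname{tr}f''}{\partial_j^2f}\right)^{1/2},\tag{3.8}$$
where the sum is over the points of $Z_j=\{f=0,\ \partial_j^2f>0\}$ on the line. By Lemma 2.1(i), the convergence is dominated by $48p\int|g'''|\,dx$, which is integrable over the lines.

The set $Z_j$ lies in the $C^2$ hypersurface $\{\partial_jf=0,\ \partial_j^2f>0\}$. Let $\nu$ be its unit normal. Since $\nabla f=0$ on $Z_j$, the tangential derivatives of $\nabla f$ vanish at every density point of $Z_j$ in the hypersurface, hence $\sigma$-almost everywhere on $Z_j$. At these points $f''=(\operatorname{tr}f'')\nu\nu^T$, so the square root in (3.8) equals $1/|\nu_j|$. Projection along the $j$-th axis has Jacobian $|\nu_j|$. By the area formula, the integral of (3.8) over the lines is $\frac\pi3\int_{Z_j}\chi_j\operatorname{tr}f''\,d\sigma$. Summing over $j$ completes the proof. ∎

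For example, the univariate density $f(x)=x^2\phi(x)$ has $D(h)\sim\sqrt{2\pi}\,h^3/3$ for every kernel satisfying A. This density satisfies Joe's smoothness assumptions C4 and G, so his order $h^4$ does not extend to the whole space.

## 4. Estimation of the entropy with a fixed kernel

Put $\varepsilon=(nh^p)^{-1}$ and $K_2=\int k^2\,d\mu$.

**THEOREM 4.1.** *Under Assumptions A and C, $I(f)$ is finite, and for $n^{-1/p}\le h\le1$,*
$$|E\hat I-I(f)|\le C(h^r+\varepsilon^\gamma),\qquad\operatorname{Var}\hat I\le C/n .$$

**PROOF.** Partition $\mathbb R^p$ into cubes of diameter $\rho h$. On a cube $A$ we have $f_h\ge c_0h^{-p}F(A)$. Counting cubes gives
$$\int_{|x|\le u}f_h^{-1}\,dF\le Cu^p,\qquad u\ge1.\tag{4.1}$$

Fix $x$ with $f_h(x)>0$. Put $w_j=n^{-1}k_h(x-X_j)$ and $\beta=\varepsilon\sup k$. Then $w_1/(\beta+W)\le w_1/\sum_jw_j$, with $0/0=0$. Independence and exchangeability give the first inequality in
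$$E(\beta+W)^{-1}\le1/f_h,\qquad E(\alpha+W)^{-1}\le C/f_h.\tag{4.2}$$
The second follows because $\beta/\alpha$ is a constant. By Jensen's inequality, $E\log(\alpha+W)\le\log(\alpha+f_h)$ and $E\log(\beta+W)\ge\log f_h$. Also
$$E\log\frac{\beta+W}{\alpha+W}\le\log\{1+\beta E(\alpha+W)^{-1}\}.$$
Together these give
$$|E\log(\alpha+W)-\log f_h|\le\log(1+C\varepsilon/f_h).\tag{4.3}$$

By (4.1), the integral of (4.3) with respect to $F$ over $\{|x|\le2\}$ is at most $C\varepsilon$. If $b<\infty$, consider also the shells $2^j<|x|\le2^{j+1}$, $j\ge1$. Use Jensen's inequality, (4.1), and the fact that $y\log(1+z/y)$ increases in $y$. The total contribution of the shells is at most
$$\sum_{j\ge1}2^{-jb}\log(1+C\varepsilon2^{j(p+b)})\le C\varepsilon^\gamma,$$
as is seen by splitting the sum where $\varepsilon2^{j(p+b)}$ passes 1. The bias bound follows from (2.3) and Theorem 3.1(ii), once integrability is checked.

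We show that
$$E\log^2\hat f(X_1)\le C.\tag{4.4}$$
By (3.4), $F(A)\le C\delta^{s'}+C\delta^{-p}\mu(A)$ for every measurable $A$ and $0<\delta\le1$. Hence $F(A)\le C\mu(A)^\eta$, with $\eta=s'/(2p)$. Since $\mu\{f_h>u\}\le1/u$, Markov's inequality gives, for $u>1$,
$$P\{\hat f(X_1)>u^2\}\le Cu^{-\eta}+(\alpha+u)u^{-2}.$$
By (4.1) and (4.2),
$$P\{\hat f(X_1)<u^{-2p}\}\le u^{-b}+Cu^{-p}.$$
These two bounds prove (4.4). With (4.3) and Theorem 3.1(ii), this shows that $\log f_h$ and $\log f$ are $F$-integrable.

For the variance, let $T=\sum_i\log\hat f(X_i)$ and $T_1=\sum_{i\ge2}\log W(X_i)$. The latter does not involve $X_1$. The inequality of Efron and Stein (1981) gives $\operatorname{Var}T\le nE(T-T_1)^2$. Moreover
$$0\le T-T_1-\log\hat f(X_1)\le\sum_{i\ge2}\frac{k((X_i-X_1)/h)}{\sum_{j\ge2}k((X_i-X_j)/h)}.$$
We bound this sum by the usual covering argument (cf. Devroye and Wagner (1980)). If a cube $A$ contains $N_A$ of the points $X_2,\ldots,X_n$, each of their denominators is at least $c_0N_A$. The sum is thus at most $c_0^{-1}\sum_A\sup_{y\in A}k((y-X_1)/h)\le C$. By (4.4), $\operatorname{Var}T\le Cn$. ∎

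For a fixed density with bounded support, both bias coefficients can be identified. The second is the one found by Joe (1989).

**THEOREM 4.2.** *Let Assumptions A and B hold, and let $f$ have bounded support. If $h\to0$ and $nh^p\to\infty$, then*
$$E\hat I-I(f)=\Gamma(f)h^3+\{K_2/2-k(0)\}\,\mu\{f>0\}\,\varepsilon+o(h^3+\varepsilon).$$

**PROOF.** Fix $x$ with $f(x)>0$, and let $Y=(\alpha+W)/f_h-1$. Direct calculation gives
$$EY=k(0)\varepsilon/f+o(\varepsilon),\qquad EY^2=K_2\varepsilon/f+o(\varepsilon),\qquad EY^4=O(\varepsilon^2).$$
Since $1+Y\ge\alpha/f_h$, the difference between $\log(1+Y)$ and $Y-Y^2/2$ is $O(|Y|^3\log(1/\varepsilon))$, which has expectation $o(\varepsilon)$. Hence
$$\varepsilon^{-1}f\{\log f_h-E\log(\alpha+W)\}\to K_2/2-k(0).$$
On $\{f\le2f_h\}$ the left side is bounded, by (4.3), so dominated convergence applies there. The set $\{f>2f_h\}$ has Lebesgue measure tending to zero, and on it
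$$f\log(1+C\varepsilon/f_h)\le f\log(f/f_h)+C\varepsilon .$$
By (3.6), its contribution to the last integral in (2.3) is $o(h^3+\varepsilon)$. Theorem 3.2 supplies the remaining term. ∎

## 5. Lower bounds for arbitrary kernels

Theorem 4.2 suggests two ways to improve the order of the bias. One could impose Joe's condition $k(0)=K_2/2$, or one could balance terms of opposite signs. Neither works uniformly over the class. In this section $k$ is any probability density with $0\le k(0)<\infty$. It need not be symmetric or bounded, and it may depend on $n$.

**THEOREM 5.1.** *There are $L_0=L_0(p,s)$ and $c=c(p,s,b)>0$ such that, for $L\ge L_0$, every $n\ge2$, every kernel $k$ and every $h>0$,*
$$B^*:=\sup_{f\in\mathcal F_0}|E\hat I-I(f)|\ge cn^{-\tau}.$$

**PROOF.** Write $B(f)=E\int f\log\{f/(\alpha+W)\}\,d\mu$ for the bias. For $f\in\mathcal F_0$ it is well defined in $(-\infty,\infty]$, because $EW\le\sup f$. We may assume that $B^*<\infty$.

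Let $U$ have density $k_h$ and be independent of the sample, and put $\theta=(n-1)/n\ge1/2$. Then $E\int_AW\,d\mu=\theta P(X_1+U\in A)$ for every measurable $A$.

Fix infinitely differentiable densities $f_0$ and $g$, supported in $\{|x|\le1/8\}$ and $\{1/2\le|x|\le1\}$ respectively. Put
$$g_R(x)=R^{-p}g(x/R),\qquad f_{t,R}=(1-t)f_0+tg_R.$$
If $L_0$ is large enough, then $f_0\in\mathcal F_0$, and $f_{t,R}\in\mathcal F_0$ whenever $0<t\le1$ and $1\le R\le t^{-1/b}$.

*Step 1: the bias and $\alpha$ control the Hellinger risk.* Let $f\in\mathcal F_0$ be supported in $A=\{|x|\le R\}$. Since $\int W\,d\mu\le1$,
$$E\int_A\ell(f,\alpha+W)\,d\mu+E\int_{A^c}W\,d\mu\le B(f)+\alpha\mu(A).$$
By (2.4) and $(\sqrt{\alpha+W}-\sqrt W)^2\le\alpha$,
$$EH^2(f,W)\le C(B^*+\alpha R^p).\tag{5.1}$$
Apply this to $f_0$ and integrate only over $\{|x|>1/8\}$. This gives
$$P(|U|>1/4)\le C(B^*+\alpha).\tag{5.2}$$

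*Step 2: the bias controls $\alpha$.* We prove that
$$\min(\alpha,1)^\gamma\le CB^*.\tag{5.3}$$
Assume $\alpha>0$. Put $a=\min(\alpha,1)$, $t_*=a^\gamma$ and $R=t_*^{-1/b}$, so that $aR^p=t_*$. We may assume that $B^*\le t_*$. For $0\le t\le t_1=t_*/2$, let $E_t$ denote expectation under $f_{t,R}$. Then
$$B(f_{t,R})=(1-t)\{\Psi(t)+\log(1-t)\}+G(t),\tag{5.4}$$
where
$$\Psi(t)=E_t\int f_0\log\frac{f_0}{\alpha+W}\,d\mu,\qquad G(t)=E_t\int tg_R\log\frac{tg_R}{\alpha+W}\,d\mu .$$

The function $\Psi$ is convex. Indeed, $\log y=\int_0^\infty(e^{-z}-e^{-zy})\,dz/z$, so
$$E_t\log\{\alpha+W(x)\}=\int_0^\infty\left[e^{-z}-e^{-z\alpha}\left\{\int e^{-zk_h(x-y)/n}f_{t,R}(y)\,dy\right\}^{n-1}\right]\frac{dz}z ,$$
and the inner integral is nonnegative and affine in $t$.

Next, $\Psi(t_1)\le Ct_*$. If $\alpha\ge1$, this holds because $t_*=1$ and $\Psi\le\int f_0\log f_0\,d\mu$. If $\alpha<1$, use $y\log(y/z)\ge-z$ on the support of $g_R$. With (5.2) and $\alpha\le t_*$, this gives
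$$G(t_1)\ge-\{C\alpha R^p+t_1+P(|U|>1/4)\}\ge-Ct_*,$$
and (5.4) yields the assertion.

Since $\Psi(0)=B(f_0)\le B^*$, convexity gives $\Psi(t)\le B^*+Ct$ on $[0,t_1]$. Also $\alpha+W\ge a$, so $G(t)\le t\log(t\|g\|_\infty/t_*)$. By (5.4), for a constant $C_1>0$,
$$-B^*\le B^*+t\{C_1+\log(t/t_*)\}.$$
Taking $t=t_*e^{-C_1-1}$ proves (5.3).

If $\alpha\ge1$, the theorem follows from (5.3). Otherwise, it is enough to show that every positive $\delta\ge\max(B^*,\alpha^\gamma)$ satisfies $\delta\ge cn^{-\tau}$. We may assume that $\delta$ is below a small constant. If $R\le\delta^{-1/b}$, then $\alpha R^p\le\delta$. Hence there is a constant $C_2\ge1$ such that
$$EH^2(f,W)\le C_2\delta,\qquad P(|U|>1/4)\le C_2\delta\le1/4,\tag{5.5}$$
for all $f\in\mathcal F_0$ supported in $\{|x|\le\delta^{-1/b}\}$.

*Step 3: the kernel must be narrow.* We show that
$$P(|U|\le C\delta^{1/r})\ge1/2.\tag{5.6}$$

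Suppose first that $s\le3$. For small $v$, choose $N\ge cv^{-p}$ disjoint balls of radius $v$ in $\{1/2\le|x|\le1\}$, with centres $z_i$. For $\xi\in\{0,1\}^N$, put
$$f^\xi(x)=\Big(1-v^{s+p}\sum_i\xi_i\Big)f_0(x)+v^s\sum_i\xi_if_0((x-z_i)/v).$$
The derivatives of order $j$ of the second term are $O(v^{s-j})$. Thus $f^\xi\in\mathcal F_0$ when $L_0$ is large enough. Under $f^\xi$, integration over its zero set in (5.5) gives $\theta P\{f^\xi(X_1+U)=0\}\le C_2\delta$.

Average this over independent fair choices of the $\xi_i$. Let $x$ be in the $i$-th ball and let $2v<|u|\le1/4$. Then $x+u$ is outside that ball, outside the support of $f_0$, and in at most one other ball. So the event $\{\xi_i=1,\ f^\xi(x+u)=0\}$ has probability at least $1/4$. It follows that
$$cv^sP(2v<|U|\le1/4)\le C_2\delta .$$
Taking $v$ to be a large multiple of $\delta^{1/s}$ proves (5.6).

Now suppose that $s>3$. For each $j$, fix an infinitely differentiable density $f$, supported in the unit ball, that equals $c_*x_j^2$ on $\{|x|\le1/2\}$, where $c_*>0$. It belongs to $\mathcal F_0$ when $L_0$ is large enough. Suppose that $0<v\le1/8$ and
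$$P(|U_j|>v,\ |U|\le1/4)\ge1/(4p).\tag{5.7}$$
On the slab $\{|x|\le1/4,\ |x_j|\le v/(12\sqrt p)\}$,
$$EW(x)=\theta Ef(x-U)\ge c_*v^2/(32p)\ge4f(x).$$
Jensen's inequality gives $E(\sqrt f-\sqrt W)^2\ge(\sqrt f-\sqrt{EW})^2\ge cv^2$ there. The slab has volume at least $cv$, so $cv^3\le C_2\delta$. Thus (5.7) fails for every $j$ when $v$ is a large multiple of $\delta^{1/3}$. A union bound and (5.5) prove (5.6).

*Step 4: a narrow kernel fails where the data are sparse.* Let $v=C\delta^{1/r}\le1/4$ be the radius in (5.6). Take $f=f_{t,R}$ with $t=16C_2\delta\le1$ and $R=t^{-1/b}$. Let $V$ be the union of the balls of radius $v$ centred at those $X_j$, $j\ge2$, for which $|X_j|\ge1/2$. The expected number of these points is $(n-1)t$, and $V$ misses the support of $f_0$. Therefore
$$E\int_VW\,d\mu\ge t/4,\qquad E\int_Vf\,d\mu\le Cnt^2R^{-p}v^p .$$
By the triangle inequality in $L_2(P\times\mu)$ and (5.5), the square roots of these two expectations differ by at most $\sqrt{C_2\delta}=\sqrt t/4$. Hence $ntR^{-p}v^p\ge c$, that is, $n\delta^{1+p/b+p/r}\ge c$. ∎

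For comparison with arbitrary estimators, we reduce to a discrete problem, in the spirit of Han et al. (2020). We use the following part of Theorem 1 of Wu and Yang (2016): if the sample size is at most a fixed multiple of $N/\log N$, then the minimax mean squared error for the entropy of a distribution on $N$ points is bounded away from zero.

**PROPOSITION 5.2.** *For $L\ge L_0(p,s)$, every estimator of $I(f)$ has maximum root mean squared error at least $cn^{-1/2}$ on $\mathcal F_0$. If $s\le3$, its maximum root mean squared error on $\mathcal F$ is also at least $c(n\log n)^{-\tau}$.*

**PROOF.** The function $t\mapsto I(f_{t,1})$ is smooth and strictly concave on $(0,1)$, so its derivative is bounded away from zero on some compact subinterval. Two values of $t$ in this subinterval at distance $cn^{-1/2}$ give densities with Kullback–Leibler divergence $O(n^{-1})$. The two-point method (Tsybakov (2009), Chapter 2) proves the first statement.

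For the second, we may take $n$ large. Put $t=(n\log n)^{-\tau}$, $v=t^{1/s}$ and $R=t^{-1/b}$. Choose $N\asymp(R/v)^p=tn\log n$ disjoint balls of radius $v$ in $\{R/2\le|x|\le R\}$, with centres $z_i$. For every probability vector $(\omega_1,\ldots,\omega_N)$, the density
$$(1-t)f_0(x)+t\sum_i\omega_iv^{-p}f_0((x-z_i)/v)$$
has $\|\cdot\|_{s,1}$ norm at most $C(1+tv^{-s})=2C$, and so belongs to $\mathcal F$. Its entropy is a known constant plus $t$ times the entropy of $\omega$.

With probability at least $1/2$, at most $n'=\lceil2nt\rceil$ observations fall in the small balls. The sample conditional on this event can be simulated from $n'$ draws from $\omega$. An estimator with maximum mean squared error $e^2$ on $\mathcal F$ therefore gives one for the entropy of $\omega$ with maximum mean squared error at most $2e^2/t^2$. Since $n'\le CN/\log N$, the theorem of Wu and Yang gives $e\ge ct$. ∎

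The choice $h=n^{-\tau/r}$ makes $h^r=\varepsilon^\gamma=n^{-\tau}$. Theorems 4.1 and 5.1 and Proposition 5.2 now give the main result.

**COROLLARY 5.3.** *Let $p\ge1$, $s>0$, $0<b\le\infty$ and $L\ge L_0(p,s)$. For every class $\mathcal G$ with $\mathcal F_0\subset\mathcal G\subset\mathcal F$,*
$$\inf_{k,h}\ \sup_{f\in\mathcal G}\ \{E(\hat I-I(f))^2\}^{1/2}\asymp n^{-\tau}+n^{-1/2},$$
*where the infimum is taken, for each $n$, over all nonrandom probability kernels and bandwidths. Every kernel satisfying Assumption A attains this order with $h=n^{-\tau/r}$. If $s\le3$, the resulting estimator is minimax on $\mathcal F$ to within a factor $C(\log n)^\tau$.*

## 6. Discussion

Joe's two sources of bias reduction behave differently when the density can vanish. The cancellation of the $h^2$ term survives, and it allows a nonnegative kernel to use three derivatives. Quadratic zeros along a hypersurface prevent it from using more. The cancellation produced by $k(0)=K_2/2$ survives for each fixed density in Theorem 4.2, but it cannot improve the order of the maximum error. The normal kernel already attains the best order.

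The upper bound also applies to the dependence measure that motivated Joe's work, namely the sum of the marginal entropies minus $I(f)$. The marginals of a density in $\mathcal F$ satisfy Assumption C in one dimension, so using separate bandwidths gives an error $O(n^{-\tau}+n^{-1/2})$. The lower bound includes leave-one-out estimators for large $n$, because setting $k(0)=0$ produces them up to the additive term $\log\{n/(n-1)\}$.

Theorem 5.1 does not cover signed kernels, data-dependent bandwidths, trimming or added bias corrections. For $s>3$ it is a limit on the estimator (2.1), and no claim is made that the same limit holds for other methods.
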